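# Offset-free model predictive control: a separation theorem and exact mismatch margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear offset-free model predictive control (MPC) is known to be stable when the plant-model mismatch is sufficiently small. We identify what replaces smallness. We consider continuous plants on a compact operating region, and controllers that stay at rest while the data agree with their prior. In this setting, robust offset-free control is possible if and only if two conditions hold: some regulator robustly stabilizes the plant when it is told the correct disturbance, and that disturbance is unique. Any such regulator can be kept, and only a disturbance estimator is added. Under quantitative versions of the two conditions, convergence is exponential.

We then consider Lipschitz models with an available state and gain-bounded mismatch of arbitrary order. The largest tolerable gain is exactly the smaller of $1/\gamma_s$, where $\gamma_s$ is the Lipschitz constant of the targets, and the margin attainable with a known steady state. If the MPC has $\ell_2$ gain $\gamma$, the usual integrating estimator tolerates gains below $(\gamma^2+\gamma_s^2)^{-1/2}$. For affine targets, one extra term raises this to $1/\max\{\gamma,\gamma_s\}$. Both guarantees are local if the gain bound is local. For $\gamma\ge\gamma_s$, we give nonlinear models on which, between these two values, every deterministic controller needs a time exponential in the number of disturbances.

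## 1 Introduction

Offset-free MPC removes steady-state error by estimating a disturbance and moving the regulator's targets accordingly. It is used because models are wrong. Its basic theoretical question is therefore how wrong the model may be.

The classical results do not address this question. Muske and Badgwell (2002) and Pannocchia and Rawlings (2003) showed for linear models that the offset vanishes if the closed loop converges. Morari and Maeder (2012) did the same for nonlinear models. Convergence itself was proved by Kuntz and Rawlings (2024a), assuming quadratic costs, differentiable dynamics, an estimator Lyapunov function, a unique mismatch correction, and sufficiently small mismatch. They leave open the size of the admissible mismatch and the need for the cost and estimator assumptions.

More is known when the steady state is given, so that no disturbance has to be estimated. Kuntz and Rawlings (2024b) prove stability under mismatch in that case, and Moldenhauer et al. (2026) give explicit thresholds. With an unknown steady state, results for large mismatch use special structure. Low-gain integral control needs a stable plant and an eigenvalue, monotonicity, or contraction condition on its steady-state map (Davison, 1976; Morari, 1985; Desoer and Lin, 1985; Simpson-Porco, 2021). The adaptive MPC of Köhler (2026) needs linearly parameterized dynamics, and small uncertainty if the plant is unstable. For linear plants, Cevik and Schumacher (1995) characterized when regulation and robust stabilization can be achieved together, and Morse (1996) obtained setpoint control by switching. These two are the closest antecedents of our results.

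In this paper, we show that estimating the disturbance need not cost any mismatch margin, provided the correct disturbance is unique. Theorem 1 proves this for continuous plants on a compact operating region, and proves that its conditions are necessary. Theorem 2 gives exponential rates under quantitative hypotheses. For Lipschitz models with an available state and gain-bounded mismatch, Theorem 3 gives the exact margin and Theorem 4 gives simple estimators with explicit margins. Theorem 5 shows that, for nonlinear targets, the remaining gap cannot always be closed quickly.

Several ingredients are borrowed. Searching a dense set of candidates goes back to Mårtensson (1985), and comparing candidates after a waiting time is standard in extremum seeking (Teel and Popović, 2001). Stability with respect to increments is a discrete form of the property studied by Angeli et al. (2003). Theorem 4 combines the small-gain argument (Zames, 1966) with the projected-gradient inequality of online learning (Zinkevich, 2003), applied to an indefinite loss of the kind used in minimax adaptive control (Rantzer, 2021).

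Section 2 states the problem, and Section 3 defines stability. Section 4 contains the separation theorem, and Section 5 the mismatch margins. Sections 6 and 7 discuss linear systems and examples, and Section 8 concludes. Proofs are in the appendices.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $a^+$ for the successor of $a$, and $\Delta a(k):=a(k)-a(k-1)$. The projection onto a closed convex set $\mathbb D$ is $\Pi_{\mathbb D}$. Intervals of time contain integers only. An $\varepsilon$-net of a set is a finite subset that comes within $\varepsilon$ of each of its points.

## 2 Problem statement

The plant and the model are
$$x_P^+=f_P(x_P,u,w),\qquad y=h_P(x_P,u,w),\tag{1}$$
$$x^+=f(x,u,d),\qquad y=h(x,u,d),\tag{2}$$
with input $u\in\mathbb U$ and model disturbance $d\in\mathbb D\subset\mathbb R^{n_d}$. The unmeasured vector $w$ contains disturbances and unknown parameters. The two systems may have different orders, and they need not be close.

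Let $z:=(u,y)$. The variable $r=g(z)$ should track a setpoint $r_{\rm sp}\in\mathcal R$. The parameter $\alpha:=(r_{\rm sp},w)\in\mathcal A$ may vary with time. We fix an *operating region* $\mathcal X$ of pairs $(x_P,\alpha)$. A finite or infinite trajectory is *admissible* if it stays in $\mathcal X$.

### 2.1 Steady-state targets

For each $\beta=(r_{\rm sp},d)\in\mathcal R\times\mathbb D$, the target problem returns a steady state $(x_s,u_s,y_s)(\beta)$ of (2) with $u_s\in\mathbb U$. Constraints may be active there. Let $z_s:=(u_s,y_s)$.

**Assumption 1 (Continuity).** The functions $f_P,h_P,g,z_s$ are continuous, and $z_s$ is one-to-one in $d$. The sets $\mathbb U,\mathcal R,\mathcal A,\mathcal X,\mathbb D$ are compact, and $\mathbb D$ is convex.

**Assumption 2 (Reachable setpoints).** There are continuous functions $x_{P,s}(\alpha)$ and $d_s(\alpha)\in\mathbb D$ such that $(x_P,d)=(x_{P,s}(\alpha),d_s(\alpha))$ solves
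$$x_P=f_P(x_P,u_s(r_{\rm sp},d),w),\qquad y_s(r_{\rm sp},d)=h_P(x_P,u_s(r_{\rm sp},d),w)\tag{3}$$
and $g(z_s(r_{\rm sp},d))=r_{\rm sp}$. The region $\mathcal X$ contains every $(x_P,\alpha)$ with $x_P$ within some fixed positive distance of $x_{P,s}(\alpha)$.

**Definition 1 (Mismatch correction).** A point $d\in\mathbb D$ is a *correction* for $\alpha$ if, with $\alpha$ constant, the plant has an infinite admissible trajectory with $z\equiv z_s(r_{\rm sp},d)$. Corrections are *unique* if $d_s(\alpha)$ is the only correction for each $\alpha$.

**Remark 1.** If the plant is incrementally detectable, a constant $z$ forces $x_P^+-x_P\to0$, so every limit point solves (3). Uniqueness then means that (3) determines $d$ within the operating region. Kuntz and Rawlings (2024a) assume this.

### 2.2 Regulators and estimators

A *regulator* is a deterministic causal rule that chooses $u(k)\in\mathbb U$. It uses a prior $\bar d\in\mathbb D$, the setpoints and disturbance estimates $\hat d(i)\in\mathbb D$ up to time $k$, and the past outputs. It may also use current outputs that do not depend on $u(k)$. A state estimator followed by an optimal control problem is the main example.

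We require every regulator to *stay at rest on consistent data*. That is, it applies $u_s(r_{\rm sp},\bar d)$ for as long as $r_{\rm sp}$ is constant, $\hat d\equiv\bar d$, and all measurements agree with $y_s(r_{\rm sp},\bar d)$.

A *controller* is a regulator that does not use an external signal $\hat d$. A *disturbance estimator* computes $\hat d(k)$ from the prior and past data, and so turns a regulator into a controller.

## 3 Robust stability

Let $d^*(k):=d_s(\alpha(k))$. Define the measured discrepancy and the true error by
$$\nu(k,d):=|z(k)-z_s(r_{\rm sp}(k),d)|,\qquad E(k):=|x_P(k)-x_{P,s}(\alpha(k))|+\nu(k,d^*(k)).$$
We treat the initial error as one more perturbation:
$$\omega(0):=|x_P(0)-x_{P,s}(\alpha(0))|+|\bar d-d^*(0)|,\qquad \omega(k):=|\Delta\alpha(k)|\quad(k\ge1).$$
A time $k$ is *$m$-quiet* if $\omega(i)\le1/m$ for all $i\in[\max\{0,k-m\},k]$.

**Definition 2 (Robustness).** The following properties refer to all admissible closed-loop trajectories.

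(a) A regulator is *robust* if, for each $\varepsilon>0$, there is an $m$ such that $E(k)\le\varepsilon$ whenever $k$ is $m$-quiet and $|\hat d-d^*|\le1/m$ on $[\max\{0,k-m\},k]$.

(b) A controller is *offset-free* if, for each $\varepsilon>0$, there is an $m$ such that $E(k)\le\varepsilon$ whenever $k$ is $m$-quiet.

(c) A controller is *exponentially offset-free* if, for some $C>0$ and $\mu\in(0,1)$,
$$E(k)\le C\max_{0\le i\le k}\mu^{k-i}\omega(i).\tag{4}$$

For a family of plants, $m$, $C$, and $\mu$ must be common to all members.

**Remark 2.** Property (b) is input-to-state stability with respect to increments, written without comparison functions. It gives $r-r_{\rm sp}\to0$ whenever $\Delta\alpha\to0$, even if $\alpha$ has no limit. If $\sup_k\omega(k)$ is small, continuity and induction show that the trajectory is automatically admissible. If a regulator keeps $\mathcal X$ invariant for all sequences $\hat d$, then every controller built from it does too, and the result holds on all of $\mathcal X$.

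Property (a) concerns ordinary MPC with a known steady state. It follows from asymptotic stability by a standard compactness argument (see Appendix A.1).

**Proposition 1.** *Let Assumptions 1 and 2 hold. Suppose the regulator has a state $\xi$ in a compact set, initialized at $\xi_s(r_{\rm sp}(0),\bar d)$ with $\xi_s$ continuous. Suppose the closed loop satisfies an inclusion $(x_P^+,\xi^+,z)\in F(x_P,\xi,\hat d,\alpha)$ with closed graph. For each constant $\alpha$ and $\hat d\equiv d_s(\alpha)$, suppose $(x_{P,s},\xi_s)$ is a stable equilibrium of the inclusion, has the single output $z_s$, and attracts all admissible solutions. Then the regulator is robust.*

## 4 Offset-free MPC without small mismatch

Our main result separates offset-free control into a stabilization problem and a steady-state problem (see Appendix A.2 for proof).

**Theorem 1 (Separation).** *Under Assumptions 1 and 2, the following are equivalent.*

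*(a) An offset-free controller exists.*

*(b) A robust regulator exists, and corrections are unique.*

*Moreover, if corrections are unique, then for every robust regulator there is a disturbance estimator that turns it into an offset-free controller.*

**Remark 3.** The theorem needs no bound on the mismatch, no differentiability, no particular cost, and no estimator Lyapunov function. Such properties may help to prove that a regulator is robust, but offset removal adds no further requirement of that kind. The loop also need not settle when $\hat d$ is held at a wrong value.

**Remark 4.** The difficulty is that $d^*$ keeps drifting. A search restarted after each loss of accuracy would cause large excursions forever, however slow the drift. Our estimator maintains confidence balls at all resolutions and searches only within the coarser ones. It is an existence construction, and its parameters depend on the plant family.

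Quantitative hypotheses give an exponential rate (see Appendix A.3 for proof).

**Theorem 2 (Exponential separation).** *Let $\mathbb D$ be compact and convex, and let $z_s$ and $d_s$ be $c$-Lipschitz, with $c\ge1$. Suppose that, for some $\lambda\in(0,1)$, all admissible trajectories under a given regulator satisfy*
$$E(k)\le c\max_{0\le i\le k}\lambda^{k-i}\big(\omega(i)+|\hat d(i)-d^*(i)|\big).\tag{5}$$
*Suppose also that, for each $d\in\mathbb D$ and each interval $I$ of $T$ times starting at $t$,*
$$|d-d^*(t)|\le c\Big(\max_I\nu(\cdot,d)+\lambda^T\max_IE+T\max_I\omega\Big).\tag{6}$$
*Then a disturbance estimator makes the regulator exponentially offset-free. The estimator's parameters and the constants in (4) depend only on $c,\lambda,n_d$.*

**Remark 5.** Condition (6) is a quantitative form of uniqueness. It holds if the plant and steady states are Lipschitz, the plant is exponentially incrementally detectable, and $|d-d_s(\alpha)|$ is at most a constant times the residual of (3). Indeed, comparing a trajectory with its one-step shift bounds $|x_P^+-x_P|$ at the end of $I$, and hence that residual, by a multiple of the right side of (6).

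## 5 Mismatch margins

### 5.1 Gain-bounded mismatch

We now consider plants of the form
$$x^+=f(x,u,p),\qquad(\chi^+,p)=\Psi(\chi,x,u,w),\qquad y=(x,p).\tag{7}$$
The model treats the residual $p$ as a constant $d$, so $z_s=(u_s,x_s,d)$. The plant state is $x_P=(x,\chi)$. The hidden state $\chi$ has any dimension and may be absent.

The form (7) covers measured states with additive residuals. It also covers output feedback through a recursive observer $x^+=F_o(x,u,y_m)$ with predicted measurement $h_o(x,u)$. In that case, take $p=y_m-h_o(x,u)$ and $f(x,u,d)=F_o(x,u,h_o(x,u)+d)$, and put the estimation error in $\chi$.

Mismatch is measured against a signal $q=q(x,u)$. Throughout this section, $f,g,q,x_s,u_s$ are Lipschitz, $\mathbb U$ and $\mathcal R$ are compact, and $\mathbb D$ is compact and convex. Let $q_s:=q(x_s,u_s)$ and
$$\gamma_s:=\sup_{r_{\rm sp},\ d\ne d'}\frac{|q_s(r_{\rm sp},d)-q_s(r_{\rm sp},d')|}{|d-d'|}.$$

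Fix $L\ge1$, $\lambda\in(0,1)$, and $\rho>0$.

**Definition 3 (Mismatch of gain $\delta$).** The family $\mathcal P_\delta$ consists of all plants (7), each with its own parameter set $\mathcal A\subseteq\mathcal R\times\{|w|\le L\}$, that have the following properties.

(a) For each $\alpha\in\mathcal A$ there is a designated zero-offset solution of (3), and its components $(\chi_s,d_s)$ are $L$-Lipschitz in $\alpha$.

(b) For each $\alpha=(r_{\rm sp},w)\in\mathcal A$ there is a function $S_\alpha$ with $L^{-1}|\chi-\chi_s|^2\le S_\alpha(\chi)\le L|\chi-\chi_s|^2$ such that every step of (7), with any admissible disturbance $w'$, satisfies
$$S_\alpha(\chi^+)\le\lambda S_\alpha(\chi)+\big(\delta|q-q_s(r_{\rm sp},d_s)|+L|w'-w|\big)^2-|p-d_s|^2.\tag{8}$$

The operating region is $|x_P-x_{P,s}(\alpha)|\le\rho$.

Without $\chi$ and with $w'=w$, inequality (8) says that $|p-d_s|\le\delta|q-q_s|$. This is the usual proportional mismatch bound, taken about an unknown steady state.

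Let $\delta_{\rm reg}$ be the supremum of the $\delta$ for which $\mathcal P_\delta$ admits a robust regulator. Let $\delta_{\rm of}$ be the supremum of the $\delta$ for which it admits an offset-free controller. We set $\sup\varnothing=0$ and $1/0=\infty$.

### 5.2 Regulator gain

Write $\hat\beta:=(r_{\rm sp},\hat d)$.

**Assumption 3 (Regulator gain).** The regulator is $u=\kappa(x,\hat\beta)$. There are $\gamma,c>0$, $\rho_0\in(0,\infty]$, and a function $V$ such that, with $\tilde x:=x-x_s(\hat\beta)$,
$$c^{-1}|\tilde x|^2\le V(x,\hat\beta)\le c|\tilde x|^2,\qquad|u-u_s(\hat\beta)|\le c|\tilde x|,$$
$$V(f(x,u,p),\hat\beta^+)\le V(x,\hat\beta)-c^{-1}|\tilde x|^2-|q-q_s(\hat\beta)|^2+\gamma^2|p-\hat d|^2+c|\hat\beta^+-\hat\beta|^2\tag{9}$$
whenever $|\tilde x|$, $|p-\hat d|$, and $|\hat\beta^+-\hat\beta|$ are at most $\rho_0$.

This assumption involves only the model. Quadratic-cost MPC satisfies it with an explicit gain (see Appendix B.1).

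**Proposition 2.** *Let $q=(Q^{1/2}x,R^{1/2}u)$ with $Q,R\succ0$. Consider the MPC with objective $V_N$, stage cost $|q-q_s|^2$, terminal cost $V_f=|x-x_s|^2_{P_f(\beta)}$, and terminal set $\{V_f\le c_f\}$, where $c_f>0$. Suppose an admissible terminal law decreases $V_f$ by at least the stage cost on that set. Suppose $P_f^{1/2}$ is Lipschitz and $P_f\preceq\Gamma Q$, with $\Gamma\ge1$. Let $L_V>0$ be a Lipschitz constant of $p\mapsto V_N(f(x,u,p),\mathbf u,\beta)^{1/2}$, uniform in the other arguments. Then Assumption 3 holds for some $\rho_0>0$ with $\gamma=2L_V\sqrt\Gamma$.*

### 5.3 The exact margin

**Theorem 3 (Exact margin).**

*(a) The two margins satisfy*
$$\delta_{\rm of}=\min\{\delta_{\rm reg},\,1/\gamma_s\}.$$

*(b) Let Assumption 3 hold, and let $\rho$ be sufficiently small or $\rho_0=\infty$. Then $\delta_{\rm reg}\ge1/\gamma$. For each $\delta<1/\max\{\gamma,\gamma_s\}$, a disturbance estimator makes this regulator exponentially offset-free for $\mathcal P_\delta$.*

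See Appendix B.2 for proof.

### 5.4 Integrating estimators

Much of this margin is available without a search. Choose a bounded matrix function $G$ and a constant $\gamma_n$ such that
$$|q_s(\hat\beta)-q_s(r_{\rm sp},d)-G(\hat\beta)(\hat d-d)|\le\gamma_n|\hat d-d|$$
for all $r_{\rm sp}\in\mathcal R$ and $\hat d,d\in\mathbb D$. Consider the estimator
$$\hat d^+=\Pi_{\mathbb D}\Big(\hat d+k_I\big[p-\hat d-\delta^2G(\hat\beta)^\top(q-q_s(\hat\beta))\big]\Big),\qquad\hat d(0)=\bar d.\tag{10}$$
With $G=0$, this is the usual integrating estimator. With $G=\partial_dq_s$, it is a gradient step on the indefinite loss $|p-d|^2-\delta^2|q-q_s(r_{\rm sp},d)|^2$.

**Theorem 4 (Margins of integrating estimators).** *Let Assumption 3 hold. Suppose $\delta\max\{\gamma,\gamma_s\}<1$ and*
$$(1-\delta^2\gamma^2)(1-\delta^2\gamma_s^2)>\delta^4\gamma^2\gamma_n^2.\tag{11}$$
*For each sufficiently small $k_I>0$, the estimator (10) gives (4) for every plant in $\mathcal P_\delta$, provided $\sup_k\omega(k)$ is sufficiently small. The last proviso is unnecessary if $\rho_0=\infty$. The constants depend on the stated bounds but not on any dimension. In particular:*

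*(a) the usual estimator tolerates every $\delta<(\gamma^2+\gamma_s^2)^{-1/2}$;*

*(b) if $q_s$ is affine in $d$, the choice $G=\partial_dq_s$ tolerates every $\delta<1/\max\{\gamma,\gamma_s\}$.*

See Appendix B.3 for proof.

**Remark 6.** Suppose the targets are affine and $\gamma\le\gamma_s$. Then (10) reaches $1/\gamma_s$, and by Theorem 3(a) no controller tolerates more. For targets with a Lipschitz derivative, $\gamma_n$ is at most proportional to the diameter of $\mathbb D$.

For general nonlinear targets, the threshold in Theorem 4(a) marks a real change in difficulty (see Appendix B.4 for proof).

**Theorem 5 (Cost of the remaining margin).** *Let $\gamma\ge\gamma_s>0$ and $n\ge2$. There is a Lipschitz model with $n_d=n$ and target constant $\gamma_s$ whose MPC satisfies Assumption 3 for every gain larger than $\gamma$, with $\rho_0=\infty$ and constants independent of $n$. Let*
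$$(\gamma^2+\gamma_s^2)^{-1/2}<\delta<1/\gamma,\qquad\Theta:=\delta\sqrt{\gamma^2+\gamma_s^2}.$$
*For each controller and each integer $K<\frac12\exp\big(n(\Theta-1)^2/2\big)$, there is a plant in $\mathcal P_\delta$ for which $|r(k)-r_{\rm sp}|\ge3/4$ at all $k<K$. Its mismatch is memoryless and Lipschitz, its parameters are constant, and its initial error is bounded independently of $n$.*

Thus, for these models, the usual integrator converges at a dimension-free rate below $(\gamma^2+\gamma_s^2)^{-1/2}$. Between that value and $1/\gamma$, offset-free control remains possible by Theorem 3, but its worst-case settling time is exponential in $n$.

## 6 Linear systems connections

Let $x^+=Ax+Bu+B_dd$, $r=Cx+Du+C_dd$, and $q=C_qx+D_qu$. Suppose
$$M_1:=\begin{bmatrix}A-I&B\\C&D\end{bmatrix}$$
is invertible and the resulting targets satisfy the constraints. Then $q_s$ is affine, with
$$G=-\begin{bmatrix}C_q&D_q\end{bmatrix}M_1^{-1}\begin{bmatrix}B_d\\C_d\end{bmatrix}.$$
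If $\mathbb D$ has nonempty interior, $\gamma_s$ is the largest singular value of $G$. Theorem 4(b) therefore applies to constrained linear MPC at the cost of one matrix-vector product per step.

**Remark 7.** The limit $1/\gamma_s$ has a physical meaning here. If $\gamma_s>0$, there is a rank-one matrix $H$ of norm $1/\gamma_s$ for which $I-HG$ is singular. The plant with $p=Hq+w$ then has singular steady-state equations. For almost every constant $w$, it has no zero-offset steady state at all. This is the failure of the rank condition of Davison (1976).

## 7 Examples

### 7.1 An unstable plant with a gain of unknown sign

Let
$$x_P^+=2x_P+u+w_2,\qquad y=(x_P,\ w_1x_P^3+w_3),\qquad r=y_2,\qquad r_{\rm sp}=0,$$
with $w_1\in\{-1,1\}$, $|w_2|,|w_3|\le1$, and $|u|\le10$. Use the model $x^+=2x+u+d_1$, $y=(x,x+d_2)$, with $\mathbb D=[-1,1]^2$. Its targets are $x_s=-d_2$ and $u_s=d_2-d_1$.

The deadbeat law $u=u_s-2(x_P-x_s)$ gives $x_P^+=w_2-\hat d_1-\hat d_2$. It is robust and keeps $|x_P|\le3$ invariant. The unique correction is $d_s=(w_2,(w_1w_3)^{1/3})$. Theorem 1 gives offset-free control on the whole region, although the steady-state gain has unknown sign and vanishes at the origin.

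### 7.2 The usual integrator loses margin

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathbb U=\mathbb D$ be the unit disc. Take
$$x^+=u+p,\qquad r=x,\qquad r_{\rm sp}=0,\qquad q=\mathrm i\gamma x-\gamma_su.$$
Every positive definite quadratic cost gives $u=-\hat d$. Assumption 3 holds globally for every gain larger than $\gamma$, and $q_s=\gamma_sd$.

Let $p=\delta e^{\mathrm i\varphi}q=ax+b\hat d$, where $\varphi$ is chosen so that $a+b=\Theta:=\delta\sqrt{\gamma^2+\gamma_s^2}$. Near the origin, the closed loop with $G=0$ is linear, with determinant $a$ and trace $t=1+a+k_I(b-1)$.

By the Schur–Cohn test, asymptotic stability requires $|t-\bar ta|<1-|a|^2$. Since $a\bar b$ is imaginary,
$$\operatorname{Re}(t-\bar ta)=1-|a|^2+k_I(\Theta-1).$$
So every scalar gain $k_I>0$ fails when $\Theta\ge1$, and Theorem 4(a) is sharp. With $G=\gamma_sI$, the estimator (10) works for every $\delta<1/\max\{\gamma,\gamma_s\}$.

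## 8 Conclusions

On a compact operating region, offset-free control is possible exactly when robust control with a known steady state is possible and the mismatch correction is unique. For gain-bounded mismatch, this gives the offset-free margin exactly in terms of the known-steady-state margin and the targets. For affine targets, a modified integrator retains the regulator's small-gain margin up to the steady-state limit.

We have bounded $\delta_{\rm reg}$ from below but have not computed it. That is an ordinary robust stabilization problem. The estimators of Theorems 1 and 2 can be very slow, and Theorem 5 shows that exponential dependence on the dimension is unavoidable in general. The limit of dimension-free rates for nonlinear targets with $\gamma<\gamma_s$ remains open.

## Appendix A Proofs of the separation results

All trajectories in this appendix are admissible.

### A.1 Proof of Proposition 1

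Suppose the regulator is not robust. Then there is an $\varepsilon>0$ such that, for each $m$, some trajectory meets the premises of Definition 2(a) at a time $k_m$ with $E(k_m)>\varepsilon$. Shift $k_m$ to zero and take a diagonal subsequence. By compactness and closedness of the graph, the limit solves the inclusion with constant $\alpha$, $\hat d\equiv d_s(\alpha)$, and $E(0)\ge\varepsilon$.

If $k_m$ is bounded along the subsequence, the limit starts at the equilibrium. By stability it stays there.

Otherwise, we may take $k_m\to\infty$, and the limit is defined at all nonpositive times. A second diagonal argument gives an infinite forward solution consisting of its backward limit points. That solution converges to the equilibrium. Hence the backward solution passes arbitrarily close to the equilibrium, and stability forces its state at time zero to equal it.

In both cases $E(0)=0$, a contradiction. ∎

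### A.2 Proof of Theorem 1

**Necessity:** An offset-free controller is a robust regulator that ignores $\hat d$. Let $d$ be a correction for $\alpha$. Start the plant on the trajectory of Definition 1, and give the controller the prior $d$. The controller stays at rest, so $z\equiv z_s(r_{\rm sp},d)$. Since $E(k)\to0$, we have $z_s(r_{\rm sp},d)=z_s(r_{\rm sp},d_s(\alpha))$. Hence $d=d_s(\alpha)$.

**Intermediate results:** Now fix a robust regulator and assume corrections are unique. We say that a statement holds at *sufficiently quiet* times if it holds at all $m$-quiet times, for some $m$ independent of the trajectory.

We use two facts repeatedly. First, if $k$ is $(m+T)$-quiet, then each nonnegative time in $[k-T,k]$ is $m$-quiet. Second, for fixed $T$, the variation of $d^*$ over these times is as small as desired when $k$ is sufficiently quiet. This follows from uniform continuity of $d_s$.

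**Lemma 1.** *For each $R>0$, all sufficiently large $T$ have the following property. If $d\in\mathbb D$, and $\nu(i,d)\le1/T$ and $\omega(i)\le1/T$ at $T$ consecutive times starting at $t$, then $|d-d^*(t)|\le R$.*

*Proof.* Otherwise, take counterexamples with $T\to\infty$, shift $t$ to zero, and pass to a diagonal subsequence. The limit is an infinite admissible plant trajectory with constant $\alpha$, $z\equiv z_s(r_{\rm sp},d)$, and $|d-d_s(\alpha)|\ge R$. This contradicts uniqueness. ∎

**Lemma 2.** *For each $T$, there are $\varepsilon>0$ and $W\ge T$ with the following property at sufficiently quiet $k$. If $|\hat d-d^*|\le\varepsilon$ at the $W$ times ending at $k$, then $\nu(i,\hat d(k))\le1/T$ at the $T$ times ending at $k$.*

*Proof.* Take $m$ from Definition 2(a) for the tolerance $1/(2T)$, and let $W=m+T$. Choose $\varepsilon\le1/m$ so that changing $d$ by at most $2\varepsilon$ changes $z_s$ by at most $1/(2T)$. At each of the last $T$ times, $E(i)\le1/(2T)$ and $|\hat d(k)-d^*(i)|\le2\varepsilon$. The triangle inequality completes the proof. ∎

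**Estimator parameters:** Start with $R_1=1$. For each level $j\ge1$, choose the following in order.

1. Take $T_j$ from Lemma 1 with $R=R_j/2$, so that the $T_j$ are strictly increasing positive integers.
2. Take $(\varepsilon_j,W_j)$ from Lemma 2 with $T=T_j$, so that $\varepsilon_j$ is nonincreasing and $W_j$ is nondecreasing.
3. Let the scan $s_j(k)$ cycle periodically through an $\varepsilon_j/2$-net of $\mathbb D$, staying at each point for $W_j$ steps. Let $K_j$ be at least twice its period and nondecreasing in $j$.
4. Let $R_{j+1}=\min\{\varepsilon_j,R_j\}/2$.

Every interval of $K_j$ times contains a complete visit of $s_j$ to each net point. Finally, let $H_j=3K_{j+1}$.

**Estimator:** Level $j$ *passes* at a time $t\ge T_j-1$ if $\nu(i,\hat d(t))\le1/T_j$ at the $T_j$ times ending at $t$. By convention, all levels pass at time $-1$, with $\hat d(-1)=\bar d$. A pass at level $j+1$ is also a pass at level $j$.

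Level $j$ is *fresh* at time $k$ if it passed during $[k-H_j,k-1]$. Let $t_j$ be its latest pass before $k$. Let $\Pi_j$ project onto the ball of radius $R_j$ about $\hat d(t_j)$. By convexity, $\Pi_j$ maps $\mathbb D$ into itself.

Let $J(k)$ be the smallest level that is not fresh, and set
$$\hat d(k)=\Pi_1\Pi_2\cdots\Pi_{J(k)-1}\,s_{J(k)}(k).\tag{12}$$
If all levels are fresh, set $J(k)=\infty$ and $\hat d(k)=\Pi_1\cdots\Pi_l\,\bar d$ for any $l\ge k$. The value does not depend on $l$, because levels $j>k$ have passed only at time $-1$.

On consistent data, each level passes at every $t\ge T_j-1$. Since $H_j\ge T_j$, all levels remain fresh and $\hat d\equiv\bar d$. So the controller stays at rest, as required.

**Validity of the balls:** Fix $j$. At sufficiently quiet $k$, if level $j$ is fresh, then its ball contains $d^*(k)$. For $t_j\ge0$, Lemma 1 places $\hat d(t_j)$ within $R_j/2$ of a value of $d^*$ that is at most $H_j+T_j$ steps old. For $t_j=-1$, we have $k<H_j$, and $|\bar d-d^*(0)|\le\omega(0)\le R_j/2$. In both cases the later drift is at most $R_j/2$.

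Projection onto a convex set containing $d^*(k)$ does not increase the distance to $d^*(k)$. Thus, for each fixed $j$, at sufficiently quiet $k$,
$$J(k)>j\ \Longrightarrow\ |\hat d(k)-d^*(k)|\le2R_j,\tag{13}$$
$$J(k)=j\ \Longrightarrow\ |\hat d(k)-d^*(k)|\le|s_j(k)-d^*(k)|.\tag{14}$$
These bounds use only the first $j$ balls. The finer balls may be wrong.

**Freshness:** We show by induction on $j$ that $J(k)>j$ at sufficiently quiet times. The case $j=0$ is trivial. Assume the claim for $j-1$, and suppose $J(k)=j$ at a sufficiently quiet time.

Then $k\ge H_j$, and neither level $j$ nor level $j+1$ passes during $I=[k-H_j,k-1]$. These two levels can only lose freshness during $I$. By the induction hypothesis, $J\ge j$ on $I$. Hence $\min\{J,j+2\}$ is nonincreasing on $I$ and takes at most three values. It is therefore constant on a subinterval $I'$ of $K_{j+1}$ times.

- If the constant is $j+2$, then (13) gives $|\hat d-d^*|\le2R_{j+1}\le\varepsilon_j$ throughout $I'$.
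- If the constant is $l\in\{j,j+1\}$, then during $I'$ the scan $s_l$ spends at least $W_j$ consecutive steps within $\varepsilon_j/2$ of $d^*(k)$. The drift over $I$ is at most $\varepsilon_j/2$, so (14) gives $|\hat d-d^*|\le\varepsilon_j$ at these steps.

In either case, Lemma 2 shows that level $j$ passes during $I$. This contradiction completes the induction.

**Conclusion:** By (13), $|\hat d(k)-d^*(k)|\le2R_j$ at sufficiently quiet times, and $R_j\to0$. Given $\varepsilon>0$, take $m$ from Definition 2(a), and choose $j$ with $2R_j\le1/m$. At sufficiently quiet $k$, both premises of that definition hold. Hence $E(k)\le\varepsilon$. ∎

### A.3 Proof of Theorem 2

Choose $T$ with $\lambda^T\le1/(60c^6)$. Let $b_1,\dots,b_l$ be a $\varsigma$-net of the unit ball, where $\varsigma=1/(16c^4)$.

A *trial* of $d$ holds $\hat d=d$ for $2T$ steps. Its score is the maximum of $\nu(\cdot,d)$ over the last $T$ steps. A *round* with center $d_0$ proceeds as follows.

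1. Try $d_0$, obtaining the score $\sigma_0$.
2. Try each $d_i=\Pi_{\mathbb D}(d_0+c\sigma_0b_i)$, obtaining scores $\sigma_i$.
3. Hold a lowest-scoring $d_i$, $i\ge1$, for $T$ steps, and make it the next center.

The first center is $\bar d$. On consistent data $\sigma_0=0$, so the controller stays at rest. All rounds have the same length $K$.

Let $M(k)$ be the maximum in (5), so that $E\le cM$. Consider a round starting at $k_0$. Let $M_0=M(k_0)$, $e_i=|d_i-d^*(k_0)|$, and $\Omega=\max_{k_0<k\le k_0+K}\omega(k)$. Write $\lesssim$ for an inequality that holds after adding a multiple of $\Omega$ depending only on $c,\lambda,n_d$. The drift of $d^*$ during the round is at most $cK\Omega$.

During the first trial, $M\lesssim M_0$. Since $\nu(k,d)\le E(k)+c|d-d^*(k)|$, we get $\sigma_0\lesssim2cM_0$. Thus $e_i\le M_0+c\sigma_0\lesssim3c^2M_0$, and
$$M\lesssim3c^2M_0\quad\text{throughout the round.}\tag{15}$$

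Let $\tau=3c^4\lambda^TM_0$. By (6) and (15),
$$e_i\lesssim c\sigma_i+\tau\qquad(i\ge0).\tag{16}$$
In the scoring window of a trial $i\ge1$, we have $M\lesssim e_i+3c^2\lambda^TM_0$. Hence
$$\sigma_i\lesssim2ce_i+\tau.\tag{17}$$

By (16) with $i=0$ and the net property, some candidate has $e_i\lesssim\varsigma c\sigma_0+\tau\lesssim2c^2\varsigma M_0+\tau$. Apply (17) to that candidate and (16) to the winner. The winner's error is then $\lesssim4c^4\varsigma M_0+4c^2\tau$. After the final hold,
$$M(k_0+K)\lesssim(4c^4\varsigma+15c^6\lambda^T)M_0\le M_0/2.$$

Iterate this inequality from $M(0)\le2\omega(0)$. Within a round use (15), whose proof at time $k$ involves $\omega$ only up to time $k$. This gives (4) with $\mu=2^{-1/K}$. ∎

## Appendix B Proofs of the margin results

Below, $C$ and $\mu\in(0,1)$ denote constants that may change from line to line. They are common to all plants in $\mathcal P_\delta$.

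### B.1 Proof of Proposition 2

Let $V^0$ be the optimal cost and $\ell$ the first optimal stage cost. We use two standard facts (Rawlings et al., 2020, Sec. 2.4). On the terminal set, $V^0\le V_f$. At the nominal successor state, the shifted input sequence is feasible and costs at most $V^0-\ell$.

For small $\rho_0$, the first fact gives $\ell\le V^0\le\Gamma|\tilde x|_Q^2\le\Gamma\ell$. This yields the required bounds on $V^0$ and $u-u_s$.

The function $V_N^{1/2}$ is the norm of finitely many functions that are Lipschitz on bounded sets. So the square root of the shifted sequence's cost, at the true successor and the new parameter, is at most
$$\sqrt{V^0-\ell}+\pi,\qquad\pi:=L_V|p-\hat d|+C|\hat\beta^+-\hat\beta|.$$
For small $\rho_0$, this is at most $\sqrt{c_f}$, so the shifted sequence remains feasible. Young's inequality with parameter $1/(2\Gamma-1)$, together with $V^0-\ell\le(\Gamma-1)\ell$, gives
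$$(V^0)^+\le V^0-\frac{\Gamma}{2\Gamma-1}\ell+2\Gamma\pi^2.$$

Set $V=aV^0$ with $2-1/\Gamma<a<2$. The coefficient of $\ell$ then exceeds one, and $2a\Gamma\pi^2\le4\Gamma L_V^2|p-\hat d|^2+C|\hat\beta^+-\hat\beta|^2$. This proves (9). ∎

### B.2 Proof of Theorem 3

**Part (a), upper bound:** Every offset-free controller is a robust regulator, so $\delta_{\rm of}\le\delta_{\rm reg}$.

Suppose $\delta\gamma_s>1$. Then there are $r_{\rm sp}$ and $d_0\ne d_1$ such that $q_i:=q_s(r_{\rm sp},d_i)$ satisfy $|d_1-d_0|\le\delta|q_1-q_0|$. By subdividing the segment, we may take $d_0,d_1$ so close that their state targets are within $\rho$ of each other. Let $\mathcal A=\{(r_{\rm sp},0)\}$ and
$$p=d_0+(d_1-d_0)\,\Pi_{[0,1]}\!\left(\frac{(q-q_0)^\top(q_1-q_0)}{|q_1-q_0|^2}\right).$$
This map is $\delta$-Lipschitz, so the plant belongs to $\mathcal P_\delta$ with $d_s=d_0$. But $d_1$ is also a correction. The necessity argument of Appendix A.2 excludes an offset-free controller.

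**Part (a), lower bound:** Suppose $\delta\gamma_s<1$. Consider an interval of $T$ times starting at $t$, on which $\nu(\cdot,d)\le\sigma$ and $\omega\le\bar\omega$. Let $e=|d-d^*(t)|$, and apply (8) with $\alpha=\alpha(t)$.

On the interval, $|p-d^*(t)|\ge e-\sigma$. The expression in parentheses in (8) is at most $\delta\gamma_se+C(\sigma+T\bar\omega)$. Iterate (8), use $S\ge0$, and divide by $\sum_{i<T}\lambda^i\ge1$. Taking square roots gives
$$(1-\delta\gamma_s)e\le C\big(\sigma+T\bar\omega+\lambda^{T/2}|\chi(t)-\chi_s(\alpha(t))|\big).\tag{18}$$

Under the premises of Lemma 1, apply (18) to the first $\lfloor\sqrt T\rfloor$ times. Since $|\chi-\chi_s|\le\rho$, the right side tends to zero as $T\to\infty$. So Lemma 1 holds uniformly over $\mathcal P_\delta$.

The rest of Appendix A.2 uses only robustness of the regulator, compactness and convexity of $\mathbb D$, and uniform continuity of $z_s$ and $d_s$. These hold uniformly over the family when $\delta<\delta_{\rm reg}$. Hence an offset-free controller exists for every $\delta<\min\{\delta_{\rm reg},1/\gamma_s\}$.

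**Intermediate bound:** Consider a time window starting at $k_0$. Let $\alpha_0=\alpha(k_0)$ and $S=S_{\alpha_0}$, and suppose $|\alpha-\alpha_0|\le\Omega$ on the window. Define
$$e=\hat d-d_s(\alpha_0),\quad v=p-\hat d,\quad\zeta=q-q_s(\hat\beta),\quad\eta=q_s(\hat\beta)-q_s(r_{\rm sp},d_s(\alpha_0)).$$
Then $|\eta|\le\gamma_s|e|$. For each $\tau>0$, (8) and Young's inequality give
$$S^+\le\lambda S+\delta^2|\zeta+\eta|^2-|v+e|^2+\tau(|\zeta|^2+|e|^2)+C_\tau\Omega^2.\tag{19}$$
Since $S^+\ge0$, we also have, whenever $|\tilde x|\le\rho_0$,
$$|\zeta|+|v|+E\le C\big(\sqrt S+|\tilde x|+|e|+\Omega\big).\tag{20}$$

**Part (b):** Let $\delta\gamma<1$, and choose $a\in(\delta^2,\gamma^{-2})$. Add $a$ times (9) to (19), and bound the cross terms by Young's inequality. Where (9) applies, $U=S+aV$ satisfies
$$U^+\le\mu U+C(|e|^2+|e^+|^2+\Omega^2).\tag{21}$$

Let $X(k)=|x_P(k)-x_{P,s}(\alpha(k))|$. Let $\vartheta$ be the maximum of $\omega+|\hat d-d^*|$ over the part of the window considered. On a window of length $K$, we may take $\Omega=K\vartheta$. The steady states are Lipschitz in $\alpha$, so (20) and (21) give, for a sufficiently large fixed $K$,
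$$X(k_0+K)\le\tfrac12X(k_0)+C\vartheta,\qquad E(k)\le C\big(X(k_0)+\vartheta\big)\quad(k_0\le k\le k_0+K).\tag{22}$$

It remains to check that (9) applies. On admissible trajectories, (20) at the current parameter shows that $|\tilde x|$, $|v|$, and $|\hat\beta^+-\hat\beta|$ are at most $C(\rho+\vartheta)$. Here $C$ can be chosen independently of $\delta<1/\gamma$. If $\rho$ is small enough, (9) therefore applies whenever $\vartheta$ is below a fixed positive threshold. Above that threshold, (22) holds with a larger $C$, because $E$ is bounded on admissible trajectories. If $\rho_0=\infty$, no check is needed.

Iterating (22) gives (5). Since $\omega$ and $|\hat d-d^*|$ are bounded, the regulator is robust. Thus $\delta_{\rm reg}\ge1/\gamma$. If also $\delta\gamma_s<1$, then (18) gives (6), and Theorem 2 applies. ∎

### B.3 Proof of Theorem 4

Use the notation of (19), and let $\psi=v-\delta^2G^\top\zeta$. Projection onto $\mathbb D$ is nonexpansive, so
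$$\frac{|e^+|^2-|e|^2}{k_I}\le2e^\top v-2\delta^2\zeta^\top Ge+k_I|\psi|^2,\qquad|\hat d^+-\hat d|\le k_I|\psi|.\tag{23}$$
The first term on the right cancels the cross term of $-|v+e|^2$ in (19). The second reduces the other cross term to $2\delta^2\zeta^\top(\eta-Ge)\le2\delta^2\gamma_n|\zeta||e|$.

By (11), there is an $a\in(\delta^2,\gamma^{-2})$ with $(a-\delta^2)(1-\delta^2\gamma_s^2)>\delta^4\gamma_n^2$. Let
$$U=S+aV+|e|^2/k_I.$$
Adding (19), (23), and $a$ times (9) gives
$$U^+-U\le-(1-\lambda)S-\frac ac|\tilde x|^2-\Phi+\tau(|\zeta|^2+|e|^2)+(k_I+ack_I^2)|\psi|^2+C_\tau\Omega^2,$$
where
$$\Phi=(1-a\gamma^2)|v|^2+(a-\delta^2)|\zeta|^2-2\delta^2\gamma_n|\zeta||e|+(1-\delta^2\gamma_s^2)|e|^2.$$
The form $\Phi$ is positive definite in $(|v|,|\zeta|,|e|)$. For small $\tau$ and $k_I$, half of it absorbs the $\tau$ and $\psi$ terms. Therefore
$$U^+\le\mu U+C\Omega^2.$$

Let $X(k)=|x_P(k)-x_{P,s}(\alpha(k))|+|\hat d(k)-d^*(k)|$. Up to terms of order $\Omega$, the quantities $X$ and $\sqrt U$ bound each other. Hence (22) holds for this $X$, with $\vartheta$ now the maximum of $\omega$ alone. Iteration gives (4).

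Finally, by (20) and (23), the three quantities restricted in Assumption 3 are at most $C(\sqrt U+\Omega)$. By induction, they stay below $\rho_0$ if $\sup_k\omega(k)$ is small enough.

For part (a), take $G=0$ and $\gamma_n=\gamma_s$. Then (11) becomes $\delta^2(\gamma^2+\gamma_s^2)<1$. For part (b), take $\gamma_n=0$. ∎

### B.4 Proof of Theorem 5

**Model:** Let $\mathbb U=\{u\in\mathbb R^n:|u|\le1,\ u_n\ge0\}$ and $\mathbb D=-\mathbb U$. Take a scalar state and
$$f(x,u,d)=\gamma|u+d|+\gamma_s(1-|u|),\qquad q=x,\qquad r=u+p,\qquad r_{\rm sp}=0.$$
The targets are $u_s=-d$ and $x_s=\gamma_s(1-|d|)$, so the target constant is $\gamma_s$.

The input $u_s$ reaches the target in one step, so it is the quadratic-cost MPC law. It gives $|\tilde x^+|\le\gamma|p-\hat d|+\gamma_s|\hat d^+-\hat d|$. Thus $V=(1+\tau)\tilde x^2$ satisfies Assumption 3 globally, with gain $(1+\tau)\gamma$, for each $\tau>0$.

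**Plants:** Note that $1<\Theta<\sqrt2$. Let $\varsigma=(\Theta-1)/2<1/4$ and $P=\gamma/\gamma_s\ge1$. With $\mathbf e$ the last coordinate vector, let
$$\phi(u)=\frac{u+\varsigma\mathbf e}{|u+\varsigma\mathbf e|},$$
which is Lipschitz on $\mathbb U$. For each unit vector $d^*\in\mathbb D$, let $p$ be the projection of $P\phi(u)$ onto the ball of radius $\delta|x|$ about $d^*$. This plant is Lipschitz and has the steady state $(x,u,p)=(0,-d^*,d^*)$. It belongs to $\mathcal P_\delta$ by construction.

**A reference trajectory:** Run the controller with prior zero, initial state $x_0=\gamma(P-\varsigma)+\gamma_s$, and residual $p=P\phi(u)$. Since $u_n\ge0$,
$$|r|=|u+P\phi(u)|\ge|u+\varsigma\mathbf e|+P-\varsigma\ge|u|+P-\varsigma\ge3/4.$$
Because $\gamma\ge\gamma_s$, it follows that $x(k)\ge x_0$ at all times. Using $\delta\gamma<1$,
$$\delta x_0=\Theta\sqrt{P^2+1}-\delta\gamma\varsigma\ge(1+\varsigma)\sqrt{P^2+1}.$$

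**A plant that reproduces it:** If $\phi(u)^\top d^*\ge-2\varsigma$, then
$$|P\phi(u)-d^*|^2\le P^2+1+4P\varsigma\le(1+\varsigma)^2(P^2+1).$$
In that case the projection is inactive along the reference trajectory.

For $0\le t<1$ and a unit vector $\phi$, the cap $\{d:\phi^\top d\le-t\}$ has normalized measure at most $e^{-nt^2/2}$ on the unit sphere of $\mathbb R^n$ (Ball, 1997, Lemma 2.2). The first $K$ reference inputs therefore exclude a set of $d^*$ of measure at most $Ke^{-n(\Theta-1)^2/2}<1/2$. The unit vectors in $\mathbb D$ have measure $1/2$, so one of them is not excluded. By induction, its plant reproduces the reference trajectory at all $k<K$. ∎
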